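# How Much Rank Does a Rank-Increasing Scheme Need? Worst-Case Bounds for Tucker Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

A rank-increasing scheme fits a Tucker model of small rank, appends a few columns to each factor, and fits again. We study how far the rank must grow for fully observed tensors of fixed order $N\ge3$, with equal ranks in all modes and a weak or absent core penalty. Consider runs that start at a rank-one local optimum, append at most $\Delta\le r$ columns per stage, and descend until neither a one-factor update nor a small rotation helps. We construct a tensor on which every such run explains, by rank $R\ge\Delta$, only an $O(R(r+\Delta^{N-1})/r^N)$ fraction of the energy explained by the best rank-$r$ approximation. This holds even if the new columns are taken from the optimal solution. Without the penalty, greedy columns attain the bound up to constants. For $\Delta=1$ and $R=o(r^{N-1})$, our tensor is within relative distance $o(1)$ of rank $r$, yet every run has relative error $1-o(1)$. With random columns and higher-order orthogonal iteration, even a slightly perturbed rank-two tensor can be missed until the rank reaches half the dimension.

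## 1 Introduction

The multilinear rank of a data tensor is rarely known in advance. Many methods for matrix and tensor estimation therefore begin with a small rank and enlarge it when progress slows [4, 5, 6, 7]. The gHOI method of Liu, Shang, Fan, Cheng and Cheng [1] applies this idea to Tucker decomposition with a Schatten 1-norm penalty on the core. It appends random columns to the factors, and it asks only that the rank cap $R$ be at least the rank $r$ of the signal.

For fully observed matrices this is enough, since every local optimum is a truncated SVD. Greedy rank updates also have guarantees for general convex matrix losses [8]. For tensors, the analyses of fixed-rank and rank-adaptive methods mainly concern stationarity [1, 7, 15]. A suitably regularized Tucker objective has no spurious local minima when the rank is exact [9], but local optima do occur in approximation [10]. Successive rank-one approximations are also known not to behave like the SVD [11, 12]. We know of no earlier lower bound on the rank that a rank-increasing Tucker scheme needs.

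We ask how much a better choice of columns, or a better inner solver, can improve the scheme of [1]. We work with full observations, equal ranks and a weak or absent penalty. Suppose that a run starts at a rank-one local optimum and that every stage descends to convergence. We show that single-column increments can then require rank of order $r^{N-1}$, whatever columns are added. For increments $\Delta\le r$ the required order is $r^N/(r+\Delta^{N-1})$, and we prove a matching guarantee in the unpenalized case. Finally, we show that random columns, with HOOI as the inner solver, admit no guarantee in terms of $r$ alone.

## 2 Notations and Background

The order $N\ge3$ is fixed, and $c,C>0$ denote constants that depend only on $N$. A tensor has rank at most $k$ if all its mode unfoldings do. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_*$ for the sum of the Schatten 1-norms of the unfoldings. We set $\mathcal T(x_1,\dots,x_N)=\langle\mathcal T,x_1\otimes\cdots\otimes x_N\rangle$. Its maximum over unit vectors is the spectral norm $\|\mathcal T\|_\sigma$.

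### 2.1 Tucker Approximation

A *product projection of rank $k$* is $P=P_1\otimes\cdots\otimes P_N$, where each $P_n$ is an orthogonal projection of rank $k$. It explains the energy
$$f(P)=\|P\mathcal T\|^2=\|\mathcal T\|^2-\|\mathcal T-P\mathcal T\|^2 .$$
Let $f_r^*$ be the maximum of $f$ over ranks at most $r$. Higher-order orthogonal iteration (HOOI) maximizes $f$ over $P_1,\dots,P_N$ in turn [3]. The truncated higher-order SVD (HOSVD) has squared error at most $N$ times the optimum [2].

### 2.2 Core Tensor Schatten 1-Norm Minimization

A tensor and its core have the same Schatten 1-norm [1, Theorem 1]. With all entries observed and the core minimized out, model (6) of [1] is therefore proportional to
$$F(P)=\min_{\mathcal A\in\operatorname{ran}P}\ \|\mathcal T-\mathcal A\|^2+\tfrac2\lambda\|\mathcal A\|_* .$$
Let $\mathcal A(P)$ be the minimizer. We allow $\lambda=\infty$, which is plain Tucker approximation. For ranks at most $R$, put $\delta=2N\sqrt R\,\|\mathcal T\|/\lambda$. Comparison with $\mathcal A=P\mathcal T$ gives
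$$0\le F(P)-\big(\|\mathcal T\|^2-f(P)\big)\le\delta,\qquad \|\mathcal A(P)-P\mathcal T\|^2\le\delta. \tag{1}$$

## 3 Rank-Increasing Schemes

### 3.1 Formulation

**Definition 1.** *A product projection $P$ is $\zeta$-stalled if replacing one $P_n$ by another projection of the same rank cannot lower $F$ by more than $\zeta$. It is stable if the identity is a local minimizer of $\|\mathcal T-Q\mathcal A(P)\|$ over products $Q=Q_1\otimes\cdots\otimes Q_N$ of orthogonal matrices.*

**Definition 2.** *A run with increment $\Delta$, cap $R$ and tolerance $\zeta$ is a sequence $P^1,P^2,\dots$ of product projections, of ranks $k_1\le k_2\le\cdots\le R$, with the following properties.*

- **Start.** *Either $k_1=1$, $\mathcal A(P^1)\neq0$ and $P^1$ is stable, or $k_1\le\Delta$ and $F(P^1)$ is at most the best rank-one value.*
- **Growth.** *We have $k_{j+1}\le k_j+\Delta$. The subspaces of $P^j$ are enlarged to dimension $k_{j+1}$ in an arbitrary way.*
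- **Descent.** *A continuous path of product projections joins this enlargement to $P^{j+1}$, and $F\le F(P^j)+\zeta$ along it.*
- **Convergence.** *$P^{j+1}$ is $\zeta$-stalled.*

*The run is stable if $P^2,P^3,\dots$ are all stable.*

### 3.2 Algorithms Covered

Definition 2 places no limit on computation or on knowledge of $\mathcal T$. Local minimizers of the model are stable, and for $\lambda=\infty$ they are also $0$-stalled (Property 1 in Appendix A).

The descent condition also permits discrete steps. By Property 1 and (1), it holds with $\zeta=\delta$ for any sequence of one-factor updates that does not increase $F$, and for the limit points of such a sequence. This includes HOOI when $\lambda=\infty$.

For Algorithm 1 of [1], some care is needed. Its Procrustes steps minimize the residual for an auxiliary core, and its core step moves that core toward the least-squares one. The multipliers have operator norm at most one, so the auxiliary core is within $3\sqrt R/\mu$ of the current core, where $\mu$ is the previous penalty parameter. When $\mu$ grows geometrically without a cap, these errors have a finite sum that does not depend on the scale of $\mathcal T$. After scaling $\mathcal T$ up, the descent condition thus holds for each stage that starts from a converged core.

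However, the test (14) of [1] detects only slow progress and does not certify convergence. Our lower bound applies to that algorithm when it meets the start and convergence conditions. It says nothing about runs that leave a stage early.

## 4 Theoretical Analysis

Define
$$\Lambda_1=\frac{r^N}{r+\Delta^{N-1}},\qquad \Lambda_2=\frac{r^{N-1}}{\Delta^{N-2}} .$$
Both have order $r^{N-1}$ when $\Delta$ is bounded.

### 4.1 Lower Bound for Arbitrary Columns

**Theorem 1.** *Let $1\le\Delta\le\min\{r,R\}$, and consider either*

*(I) stable runs, with $\Lambda=\Lambda_1$, or*

*(II) all runs, with $\Lambda=\Lambda_2$.*

*There are a tensor $\mathcal T$ with all dimensions between $R$ and $C(R+r^{N-2})$, a tensor $\mathcal S$ of rank at most $r$, and $\lambda_0<\infty$ such that*
$$\|\mathcal S\|=1,\qquad \langle\mathcal T-\mathcal S,\mathcal S\rangle=0,\qquad \|\mathcal T-\mathcal S\|^2\le C\,\frac{R+r^{N-2}}{\Lambda},$$
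*and the following holds. For every $\lambda\in[\lambda_0,\infty]$, every run of the given kind with increment $\Delta$, cap $R$ and tolerance $\zeta\le\Delta/\Lambda$ satisfies*
$$\|\mathcal T\|^2-\|\mathcal T-\mathcal A(P^j)\|^2\le f(P^j)\le \frac{CR}{\Lambda}\qquad\text{for all } j.$$
*By comparison, $f_r^*\ge1$.*

The proof is in Appendix A. Rescaling $\mathcal T$ gives an example for any prescribed $\lambda$.

Take $\Delta=1$ and $r\le R=o(r^{N-1})$ as $r\to\infty$. Then one HOSVD of rank $r$ has relative error $o(1)$, while every run has relative error $1-o(1)$. Appending the HOSVD columns with no inner iterations would succeed, so the failure is caused by optimizing at the intermediate ranks.

The construction has three parts.

- The signal is a dense random core, whose small sub-blocks carry little energy.
- A decoy pays a fixed amount of energy for each column assigned to it. It outbids the signal whenever only a few signal columns are present.
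- A chain of small terms removes all rank-one local optima away from the decoy.

### 4.2 A Matching Guarantee

**Theorem 2.** *Let $\lambda=\infty$, $\Delta\le r$, and $R=1+j\Delta$, with $R$ at most the smallest dimension of $\mathcal T$. Start at rank one. In each of $j$ stages, append the $\Delta$ columns per mode that maximize $f$, and then apply any solver that does not decrease $f$. The result satisfies*
$$f(P)\ge\Big(1-\exp\Big(-\frac{R-1}{2^{N+1}\Lambda_1}\Big)\Big)f_r^* .$$
*Some stable run with tolerance zero has this form.*

The proof, in Appendix B, adapts the usual analysis of greedy methods [8]. We do not claim that the greedy columns can be computed efficiently.

For $\lambda=\infty$ and $R>\Delta$, the two theorems show that the best fraction of $f_r^*$ that stable runs can guarantee is
$$\Theta\Big(\min\Big\{1,\ \frac{R\,(r+\Delta^{N-1})}{r^N}\Big\}\Big).$$
Thus increments up to $r^{1/(N-1)}$ gain only a constant factor over single columns. A constant fraction at rank $O(r)$ requires increments of order $r$.

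### 4.3 Random Columns

We now consider the column rule of [1]: generate random columns, here Gaussian, and orthogonalize them against the current factor.

**Theorem 3.** *Let $I\ge C$ and $\Delta\le cI$. There are orthonormal $e,w\in\mathbb R^I$ and a tensor*
$$\mathcal T=2e^{\otimes N}+w^{\otimes N}+\mathcal D,\qquad \|\mathcal D\|^2\le C\,\frac{(\Delta+\log I)^{N-1}}{I^{N-2}},$$
*with the following property. Start from the best rank-one approximation. In each stage, append $\Delta$ random columns per mode and perform one or more HOOI sweeps. With probability at least $1-1/I$, every stage of rank at most $I/2$ ends with $\|\mathcal T-P\mathcal T\|^2\ge1$.*

The proof is in Appendix C. For bounded $\Delta$, the best rank-two error tends to zero as $I$ grows.

## 5 Conclusions

For rank-increasing Tucker decomposition with converged stages, a cap $R\ge r$ is not sufficient. In the setting of Definition 2, bounded increments need rank of order $r^{N-1}$ in the worst case, and no rule for choosing the columns avoids this. We have not treated random missing entries, strong penalties, or schedules with unequal ranks across modes.

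# Supplementary Material

## Appendix A: Proof of Theorem 1

We first record two standard facts. We then construct the tensor and show that a potential function stays small along every run.

**Property 1.** *For a symmetric matrix $H$, every local maximizer of $\operatorname{tr}(HP)$ over projections of rank $k$ is global. The superlevel sets of this function are path-connected.*

*Proof.* A critical $P$ commutes with $H$. If an eigenvector outside its range has a larger eigenvalue than one inside, rotating one toward the other increases the trace. So local maximizers are global. The global maximizers form a Grassmannian, which is connected. A superlevel set is compact and semialgebraic, so it has finitely many components, each compact and path-connected. Each component contains a local maximizer, so there is only one. ∎

The next lemma is the usual net argument for Gaussian tensors; see [13, 14] for the spectral norm.

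**Lemma 1.** *For integers $r,\ell\ge1$ there is $\Gamma\in(\mathbb R^r)^{\otimes N}$ with $\|\Gamma\|=1$ and $\|\Gamma\|_\sigma^2\le Cr^{1-N}$ such that, for all $0\preceq M_n\preceq \mathrm{Id}$,*
$$\langle\Gamma,(M_1\otimes\cdots\otimes M_N)\Gamma\rangle\le
\begin{cases}C(\ell^N+r\ell)/r^N&\text{if }\operatorname{tr}M_n\le\ell\text{ for all }n,\\ C\ell^{N-1}/r^{N-1}&\text{if }\operatorname{tr}M_n\le\ell\text{ for }n<N.\end{cases}$$

*Proof.* By multilinearity we may take each trace-constrained $M_n$ to be a projection of rank at most $\ell$. In the second case we may take $M_N=\mathrm{Id}$.

Let $\mathcal G$ be a standard Gaussian tensor. Let $X_1$ be the supremum of $\|\mathcal G\times_1U_1^T\cdots\times_NU_N^T\|$ over $r\times\ell$ matrices of operator norm at most one. Each of these balls has a $1/(2N)$-net of size at most $(1+4N)^{r\ell}$. By multilinearity, $X_1$ is at most twice the maximum over the nets. For fixed matrices, the norm is a 1-Lipschitz function of $\mathcal G$ with mean at most $\ell^{N/2}$. Gaussian concentration gives $\mathbb EX_1\le Cb_1$, where $b_1^2=\ell^N+r\ell$.

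Leaving mode $N$ uncontracted gives a supremum $X_2$ with $\mathbb EX_2\le Cb_2$ and $b_2^2=r\ell^{N-1}$. Taking $\ell=1$ gives $\mathbb EX_3\le Cb_3$ for $X_3=\|\mathcal G\|_\sigma$ and $b_3^2=r$. Since $\mathbb E\|\mathcal G\|\ge cr^{N/2}$, some nonzero realization has $\sum_iX_i/b_i\le Cr^{-N/2}\|\mathcal G\|$. Normalize it. ∎

### The Construction

We work with an unnormalized tensor and tolerance $\zeta\le\Delta$. There are three parameters: an integer $L$, a small $\gamma\le1/2$, and a large $h$. Until the last paragraph of this appendix, the constants $c,C$ do not depend on these parameters. We will fix $L$ first, and then $\gamma$ and $h$.

**Spaces.** Let $K=\mathbb R^{NR+r}$, let $\Sigma$ and $W$ be copies of $\mathbb R^r$, and let $V=K\oplus\Sigma$. With $e$ a further unit vector, the mode spaces are the orthogonal sums
$$H_N=\mathbb Re\oplus V,\qquad H_n=\mathbb Re\oplus V\oplus W\oplus J_n\quad(n<N).$$
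Here $J_n$ is a copy of $W^{\otimes(N-1-n)}\otimes\Sigma$ for $2\le n\le N-2$, and $J_n=0$ otherwise. Operators on $V$ are extended by zero to maps $H_N\to H_n$.

**Decoy.** Let $\Pi$ be the projection of $V$ onto $\Sigma$. Put $D=\mathrm{Id}_V-\Pi/2$ in case (I) and $D=\mathrm{Id}_V$ in case (II). For an operator $M$ on $V$ and $n<N$, let $\mathcal B_n(M)$ be the tensor with the matrix $M$ in modes $(n,N)$ and the vector $e$ in every other mode. Set
$$\beta_n=(4N)^{n-N},\qquad \mathcal B(M)=\sum_{n<N}\beta_n\mathcal B_n(M).$$
Note that $\sum_{n<N}\beta_n\le1/2$.

**Signal and chain.** Apply Lemma 1 with $\ell=3L\Delta$, and put
$$\mathcal E_1=\sqrt{c\Lambda}\;\Gamma\in W^{\otimes(N-1)}\otimes\Sigma .$$
Since $\Lambda\le r^{N-1}$, we can take $c\le1$ such that $\|\mathcal E_1\|_\sigma\le1$. For $2\le n\le N-2$, let $\mathcal E_n$ be $e^{\otimes(n-1)}$ tensored with the identity between $J_n$, in mode $n$, and $W^{\otimes(N-1-n)}\otimes\Sigma$, in the later modes. Define
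$$\mathcal E=\gamma\sum_{n=1}^{N-2}\beta_n\mathcal E_n,\qquad \mathcal T=h\,e^{\otimes N}+\mathcal B(D)+\mathcal E,\qquad \mathcal S=\gamma\beta_1\mathcal E_1. \tag{2}$$

**Parameters.** Call a product of projections, of any ranks, *thin* if

- the compression of $P_n$ to $W\oplus J_n$ has trace at most $\ell$ for each $n<N$, and
- in case (I), also $\operatorname{tr}(\Pi P_N)\le\ell$.

For thin $P$, Lemma 1 gives $\|P\mathcal E_1\|^2\le CL^N\Delta$ in both cases. For $n\ge2$, projecting in mode $n$ alone gives $\|P\mathcal E_n\|^2\le\ell$. We choose $\gamma=\gamma(N,L)$ so that
$$\|P\mathcal E\|^2\le\Delta\quad\text{for all thin }P. \tag{3}$$
We take $h^2=C_hR$, where $C_h\ge2NL$ is sufficiently large in terms of $N$. Finally, we take $\lambda$ so large that $\delta\le\Delta$ and $\sqrt\delta\,(\|\mathcal B(\Pi)\|+\|\mathcal E\|)\le\Delta$.

### The Potential

Let $P$ have rank $k\le R$. Write $P_n=u_nu_n^T+P_n'$, where $P_n'$ is a projection of rank $k-1$ with $P_n'e=0$. Write
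$$u_n=a_ne+s_ny_n,\qquad a_n,s_n\ge0,\quad y_n\perp e,\quad\|y_n\|=1 .$$
Thus $s_n$ is the distance from $e$ to $\operatorname{ran}P_n$. When $s_n<1$, $P_n'$ is the projection onto $\operatorname{ran}P_n\cap e^\perp$ and depends continuously on $P_n$. Otherwise any choice will do. Put
$$s=\max_ns_n,\qquad \pi_n=\prod_{m\ne n,N}a_m,\qquad q_n=\|P_n'DP_N'\|^2,\qquad \nu=\operatorname{tr}(\Pi P_N').$$
Define the potential and the energy deficit by
$$\Phi(P)=h^2s^2+\sum_{n<N}(k-1-q_n),\qquad d(P)=h^2+(k-1)\sum_{n<N}\beta_n^2-f(P).$$

The quantity $k-1-q_n$ is at least the trace of the compression of $P_n'$ to $W\oplus J_n$. Also
$$q_n\le\|DP_N'\|^2=\begin{cases}k-1-\tfrac34\nu&\text{in case (I)},\\ k-1&\text{in case (II)}.\end{cases} \tag{4}$$
The vector $u_n$ adds at most one to each trace. Hence $\Phi(P)\le L\Delta$ implies that $P$ is thin and that $s^2\le1/(2N)$.

**Lemma 2.** *Let $P$ be thin, of rank $k\le R$. The following hold with errors of absolute value at most $h^2s^2/8+C\Delta$:*
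$$f(P)\approx h^2\prod_na_n^2+\sum_{n<N}\beta_n^2\pi_n^2q_n, \tag{5}$$
$$\langle\mathcal E,P\mathcal T\rangle\approx0,\qquad \langle\mathcal B(\Pi),P\mathcal T\rangle\approx\sum_{n<N}\beta_n^2\pi_n^2\langle\Pi P_N',P_n'DP_N'\rangle. \tag{6}$$
*Consequently,*
$$c\,\Phi(P)-C\Delta\le d(P)\le C\,\Phi(P)+C\Delta. \tag{7}$$

*Proof.* Let $u=u_1\otimes\cdots\otimes u_N$, so that $Pe^{\otimes N}=(\prod_na_n)u$. Let $M\in\{D,\Pi\}$. Since $M$ and $M^T$ annihilate $e$, expanding $P_nMP_N$ gives
$$P\mathcal B(M)=\sum_{n<N}\beta_n\pi_n\mathcal X_n(M)+O(s^2)\,u+\mathcal Y(M).$$
Here $\mathcal X_n(M)$ has the matrix $P_n'MP_N'$ in modes $(n,N)$ and $u_m$ in each other mode $m$. The tensor $\mathcal Y(M)$ has norm $O(s)$, and each of its terms has exactly one mode $m$ in $\operatorname{ran}P_m'$. These pieces lie in mutually orthogonal subspaces, which do not depend on $M$.

Next we bound the cross terms with $\mathcal E$. Let $\mathcal X$ be $he^{\otimes N}$ or some $\mathcal B_n(M)$. It has the factor $e$ in a mode $m\in\{N-2,N-1\}$, and $\mathcal E$ is orthogonal to $e$ in both of these modes. Since $P_me=a_m^2e+a_ms_my_m$,
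$$\langle P\mathcal X,\mathcal E\rangle=a_ms_m\langle y_m\otimes\mathcal X',\mathcal E\rangle,$$
where $\mathcal X'$ is the projected part of $\mathcal X$ in the other modes. We have $\|\mathcal X'\|\le\max\{h,\sqrt k\}=h$. Replacing $P_m$ by $y_my_m^T$ keeps $P$ thin, so (3) bounds this cross term by $hs\sqrt\Delta$.

Together with $\|P\mathcal E\|^2\le\Delta$, this proves (5) and (6) with errors $O(hs^2+hs\sqrt\Delta+\Delta)$. For large $h$, such errors are at most $h^2s^2/8+C\Delta$.

Finally, (7) follows from (5), since $s^2\le1-\prod_na_n^2\le Ns^2$ and $0\le(1-\pi_n^2)q_n\le Nh^2s^2$. ∎

**Lemma 3 (the start).** *Every run has $\Phi(P^1)\le C\Delta$.*

*Proof.* Suppose first that $k_1\le\Delta$ and that $F(P^1)$ is at most the best rank-one value. Then $P^1$ is thin. Comparison with the projection onto $e^{\otimes N}$ gives $f(P^1)\ge h^2-\delta$. So $d(P^1)\le2\Delta$, and (7) applies.

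In the other case, $(u_1,\dots,u_N)$ is a local maximizer of $|\mathcal T(\cdot)|$ over unit vectors, with value $v>0$. A positive local maximum of a bilinear form on two spheres is its largest singular value. Therefore:

> Replacing any two of the $u_n$ by other unit vectors gives a value of modulus at most $v$.

We use this to show that each term of (2) other than $he^{\otimes N}$ contributes at most $v/(4N)$ in modulus. Let $\omega_n$ be the norm of the $W$-component of $u_n$ for $n<N$, and let $\omega_N=\|\Pi u_N\|$. The contributions of $\beta_n\mathcal B_n(D)$ and $\gamma\beta_n\mathcal E_n$ are bounded, respectively, by
$$b_n=\beta_n\pi_n\|Du_N\|,\qquad g_n=\gamma\beta_n\,a_1\cdots a_{n-1}\,\omega_{n+1}\cdots\omega_N .$$

Only $he^{\otimes N}$ involves $e$ in mode $N$. Inserting $e$ in modes $n$ and $N$ gives
$$h\pi_n\le v\qquad(n<N). \tag{8}$$
In particular, $b_{N-1}\le v/(4N)$.

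For $n\le N-2$, only $\mathcal B_{n+1}(D)$ involves $V$ in mode $n+1$. Inserting $e$ in mode $n$ and the best unit vector of $V$ in mode $n+1$ gives
$$\beta_{n+1}\|Du_N\|\prod_{m\ne n,n+1,N}a_m\le v .$$
Hence $b_n\le v/(4N)$. Since $\gamma\omega_N\le\|Du_N\|$, the case $n=N-2$ also gives $g_{N-2}\le v/(4N)$.

For $n\le N-3$, only $\mathcal E_{n+1}$ involves $J_{n+1}$. Inserting $e$ in mode $n$ and the best unit vector of $J_{n+1}$ gives
$$\gamma\beta_{n+1}\,a_1\cdots a_{n-1}\,\omega_{n+2}\cdots\omega_N\le v .$$
Hence $g_n\le v/(4N)$.

There are fewer than $2N$ such terms, so $h\prod_na_n\ge v/2>0$. Comparison with (8) gives $a_na_N\ge1/2$ for all $n<N$. Then (8) gives $v\ge2^{-N}h$.

By stationarity, replacing $u_n$ by $y_n$ gives a value of modulus $vs_n$. The term $he^{\otimes N}$ contributes nothing to this value, and the other terms have total spectral norm at most $2\sum_n\beta_n\le1$. Thus $hs\le2^N$, and $\Phi(P^1)\le4^N$. ∎

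**Lemma 4 (the end of a stage).** *Suppose that $\Phi(P)\le L\Delta$, that $P$ is $\Delta$-stalled, and, in case (I), that $P$ is stable. Then $\Phi(P)\le C\Delta$, with $C$ independent of $L$.*

*Proof.* By (1), changing one factor raises $f$ by at most $2\Delta$. Since $s^2\le1/(2N)$, we have $\prod_na_n^2\ge1/2$.

**I.** Choose $m$ with $s_m=s$, and replace $u_m$ by $e$. This preserves thinness and all the $q_n$, and it does not increase $s$. By (5), $f$ rises by at least $h^2s^2/2-2(h^2s^2/8+C\Delta)$. Hence $h^2s^2\le C\Delta$.

For every thin projection that satisfies this bound, (5) reduces to
$$f=h^2+\sum_{n<N}\beta_n^2q_n+O(\Delta). \tag{9}$$

**II.** For $n<N$, replace $\operatorname{ran}P_n$ by $\mathbb Re\oplus D(\operatorname{ran}P_N')$. This space has dimension $k$, because $\operatorname{ran}P_N'\subseteq V$ and $D$ is invertible on $V$. The new projection is thin, and $s$ has not increased. The value $q_n$ becomes $\|DP_N'\|^2$, and the other $q_m$ are unchanged. By (9),
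$$\|(\mathrm{Id}-P_n')DP_N'\|^2=\|DP_N'\|^2-q_n\le C\Delta. \tag{10}$$
In view of (4), this finishes case (II). In case (I) it remains to prove $\nu\le C\Delta$.

**III.** Since $\dim K=NR+r$, there is an isometry $Z:\Sigma\to K$ with $P_nZ=0$ for all $n$. Consider the rotation of $V$ given by
$$x\mapsto x\cos t+Zx\sin t,\qquad Zx\mapsto Zx\cos t-x\sin t\qquad(x\in\Sigma),$$
which fixes the orthogonal complement of $\Sigma\oplus Z\Sigma$. Let $Q_t$ apply it to the summand $V$ in every mode.

The tensor $e^{\otimes N}$ is fixed by $Q_t$. The tensor $\mathcal E$ involves $V$ only in mode $N$, where it lies in $\Sigma$. Using $P_nZ=0$ and $D=\mathrm{Id}_V-\Pi/2$, we get
$$PQ_t^T\mathcal E=\cos t\;P\mathcal E,\qquad PQ_t^T\mathcal B(D)=P\mathcal B\big(D+\tfrac12\sin^2t\;\Pi\big).$$
So, for $\mathcal A=\mathcal A(P)$,
$$\langle\mathcal T,Q_t\mathcal A\rangle=\langle\mathcal T,\mathcal A\rangle+(\cos t-1)\langle\mathcal E,\mathcal A\rangle+\tfrac12\sin^2t\,\langle\mathcal B(\Pi),\mathcal A\rangle .$$
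Stability makes $t=0$ a local maximum, which gives $\langle\mathcal B(\Pi),\mathcal A\rangle\le\langle\mathcal E,\mathcal A\rangle$. By (1) and the choice of $\lambda$, replacing $\mathcal A$ by $P\mathcal T$ costs at most $\Delta$. Then (6) and step I give
$$\sum_{n<N}\beta_n^2\pi_n^2\langle\Pi P_N',P_n'DP_N'\rangle\le C\Delta .$$

On the other hand, $\langle\Pi P_N',DP_N'\rangle=\nu/2$ and $\|\Pi P_N'\|^2=\nu$. By (10) and the Cauchy–Schwarz inequality, each inner product in the sum is at least $\nu/2-C\sqrt{\nu\Delta}$. Since $\pi_n^2\ge1/2$, we conclude that $\nu\le C\Delta$. ∎

**Proof of Theorem 1.** Let $C_0$ be the larger of the constants in Lemmas 3 and 4, and require $L>C_0+N$. We show by induction that $\Phi(P^j)\le C_0\Delta$. Lemma 3 gives the case $j=1$.

Suppose that the bound holds at $P^j$. Then $P^j$ is thin, and $d(P^j)\le C\Delta$ by (7). Let $P(t)$ be the path of the next stage. Enlarging the subspaces cannot increase $s$ or decrease any $q_n$, so
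$$\Phi(P(0))\le(C_0+N)\Delta<L\Delta .$$

By the descent condition and (1), $f(P(t))\ge f(P^j)-2\Delta$. The rank has grown by at most $\Delta$, so $d(P(t))\le d(P^j)+3\Delta$ along the whole path. Whenever $\Phi(P(t))\le L\Delta$, inequality (7) therefore gives $\Phi(P(t))\le C_1\Delta$, with $C_1$ independent of $L$.

Fix $L>\max\{C_1,C_0+N\}$. By continuity, the potential cannot reach $L\Delta$ along the path. Lemma 4 then gives $\Phi(P^{j+1})\le C_0\Delta$, which completes the induction.

Now $L$, $\gamma$ and $C_h$ depend only on $N$. By (7), $f(P^j)\le h^2+R+C\Delta\le CR$. The tensor $\mathcal S$ is the only term of (2) that involves $W$ in mode 1, so it is orthogonal to $\mathcal T-\mathcal S$. Moreover,
$$\|\mathcal S\|^2=c'\Lambda\ \text{ with }\ 0<c'\le1,\qquad \|\mathcal T-\mathcal S\|^2\le C(R+r^{N-2}),$$
where $c'$ depends only on $N$. Divide $\mathcal T$ and $\mathcal S$ by $\|\mathcal S\|$, and rescale $\lambda$ accordingly. The tolerance becomes $\Delta/(c'\Lambda)\ge\Delta/\Lambda$, and $f_r^*\ge\|\mathcal T\|^2-\|\mathcal T-\mathcal S\|^2=1$. Finally, $\mathcal A(P^j)\in\operatorname{ran}P^j$ gives $\|\mathcal T\|^2-\|\mathcal T-\mathcal A(P^j)\|^2\le f(P^j)$. ∎

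## Appendix B: Proof of Theorem 2

**Lemma 5.** *Let $\mathcal Z$ have all dimensions at most $2r$, and let $\Delta\le r$. Some product $\widetilde P$ of projections of rank at most $\Delta$ satisfies $\|\widetilde P\mathcal Z\|^2\ge\theta\|\mathcal Z\|^2$, where $\theta=\Delta/(2^{N+1}\Lambda_1)$.*

*Proof.* Choosing $\Delta$ random coordinates in each mode (all of them, if there are fewer) retains on average at least the fraction $(\Delta/2r)^N$ of the energy. Alternatively, the $\Delta$ heaviest mode-1 fibers form a tensor of rank at most $\Delta$. Projecting onto its mode spaces retains at least the fraction $\Delta/(2r)^{N-1}$. The mean of the two fractions is at least $\theta$. ∎

**Proof of Theorem 2.** Let $P$ be the current projection, and put $\mathcal Z=\mathcal T-P\mathcal T$. Let $\mathcal A^*$ be a best approximation of rank at most $r$. The tensor $\mathcal Y=\mathcal A^*-P\mathcal A^*$ has rank at most $2r$. Let $P^\circ$ project onto the product of its mode spaces. Then
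$$\|\mathcal T-\mathcal A^*\|^2\ge\|(\mathrm{Id}-P)(\mathcal T-\mathcal A^*)\|^2=\|\mathcal Z-\mathcal Y\|^2\ge\|\mathcal Z\|^2-\|P^\circ\mathcal Z\|^2 .$$
Thus $\|P^\circ\mathcal Z\|^2\ge f_r^*-f(P)$.

Apply Lemma 5 to $P^\circ\mathcal Z$ inside these mode spaces, and append the resulting subspaces to $P$. The enlarged projection $P^+$ satisfies
$$f(P^+)-f(P)=\|P^+\mathcal Z\|^2\ge\|\widetilde P\mathcal Z\|^2\ge\theta\,(f_r^*-f(P)).$$
The greedy columns do at least as well. After $j$ stages, $f_r^*-f(P)\le(1-\theta)^jf_r^*$, which gives the stated bound.

To obtain a stable run, start at a best rank-one projection. After each enlargement $P^+$, maximize $f$ over the component of $\{f\ge f(P^+)\}$ that contains $P^+$. This set is compact and semialgebraic. Hence the maximizer $P$ is joined to $P^+$ by a path within it, and $P$ is a local maximizer of $f$. It is $0$-stalled by Property 1. It is stable because, for $Q$ near the identity,
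$$\|\mathcal T-QP\mathcal T\|^2\ge\|\mathcal T\|^2-f(QPQ^T)\ge\|\mathcal T-P\mathcal T\|^2 .\qquad∎$$

## Appendix C: Proof of Theorem 3

Write $\mathbb R^I=\mathbb Re\oplus\mathbb Rw\oplus V$, and let $\Pi_V$ project onto $V$. Put $\xi=C(\Delta+\log I)/I$ and $\varepsilon^2=4\xi^{N-1}$. By the assumptions on $I$ and $\Delta$, we have $\xi\le1/2$ and $(N-1)\varepsilon^2<4$.

Let $\mathcal D=\varepsilon\sum_{n=2}^N\mathcal D_n$, where $\mathcal D_n$ has the matrix $\Pi_V$ in modes $(1,n)$ and $e$ elsewhere. Then $\|\mathcal D\|^2=(N-1)(I-2)\varepsilon^2$, as required. The mode-1 unfolding of $\mathcal T$ has the simple top singular value $2$, so $2e^{\otimes N}$ is the best rank-one approximation.

We show by induction that each stage ends with all $N$ subspaces equal to $\mathbb Re\oplus U$ for some $U\subseteq V$. Suppose that this holds before the rank is raised to $k\le I/2$. In each mode, the new columns span a uniformly random $\Delta$-dimensional subspace of a space of dimension at least $I/2$. Chi-square tail bounds give $\|P_nw\|^2\le\xi$ with conditional probability at least $1-I^{-3}$. Assume that this event holds in every mode.

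Contract $\mathcal T$ with $P_2,\dots,P_N$. The mode-1 slices along $e$, along $V$, and along $w$ consist of terms with $0$, $1$ and $N-1$ factors orthogonal to $e$, respectively. These three families are mutually orthogonal. The Gram matrix of the mode-1 unfolding is therefore
$$4ee^T+\varepsilon^2\sum_{n=2}^N\Pi_VP_n\Pi_V+\Big(\prod_{n=2}^N\|P_nw\|^2\Big)ww^T .$$
Each $\Pi_VP_n\Pi_V$ has $k-1$ eigenvalues that are at least $1-\xi$. So the middle term has at least $k-1$ eigenvalues that are at least $2\xi^{N-1}$, and all its eigenvalues are below $4$. The eigenvalue of $w$ is at most $\xi^{N-1}$. Hence the HOOI update gives $\operatorname{ran}P_1=\mathbb Re\oplus U^+$ with $U^+\subseteq V$.

Now $P_1w=0$, so $w^{\otimes N}$ contributes nothing to the remaining updates. In each mode $n\ge2$, the Gram matrix is a positive multiple of $ee^T$ plus $\varepsilon^2$ times the projection onto $U^+$. That mode is therefore also updated to $\mathbb Re\oplus U^+$, and further sweeps change nothing.

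There are at most $I$ stages, so the total failure probability is at most $NI^{-2}\le1/I$. Outside this event, every stage ends with $\langle\mathcal T-P\mathcal T,w^{\otimes N}\rangle=1$, and so $\|\mathcal T-P\mathcal T\|^2\ge1$. ∎
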